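# Local Stein Operators for Markov Random Fields with Hidden Spins

Claude

*Autonomous unpublished manuscript*

## Abstract

The difference Stein operator of a Markov random field is local: each component reads one spin and its neighbors. Once some spins are hidden, the score of the others typically depends on every coordinate and requires posterior inference. We ask whether the marginal is nevertheless determined by a local Stein operator. For generic edge weights, this happens exactly when the graph satisfies a disjoint-paths condition. The condition holds on all graphs of subexponential growth, including lattices of any dimension, for any fixed spacing of the visible spins. It fails on sparsely observed expanders, where no local Stein identity exists at all. Our operators use no score and in general cannot be replaced by Markov generators. For a well-conditioned lattice model with $d$ visible spins, at any temperature, they yield a linear-time goodness-of-fit test that detects total variation distance $\varepsilon$ within the model class from $O(d^{3/2}/\varepsilon^2)$ observations.

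## 1. Introduction

Stein's method makes it possible to test the fit of a model without normalizing it (Gorham & Mackey, 2015; Chwialkowski et al., 2016; Liu et al., 2016). Yang et al. (2018) carried this idea to finite spaces. Their operator is built from the ratios $p(\neg_i x)/p(x)$, where $\neg_i$ changes coordinate $i$. For an Ising model these ratios are local. For a restricted Boltzmann machine they can be computed because the hidden units are conditionally independent.

Neither advantage survives when hidden spins interact. Consider an Ising model on a grid in which only every tenth spin of every tenth row is recorded. Each ratio then depends on all recorded spins. Computing it is an inference problem in a lattice spin system, and such problems are NP-hard in general (Barahona, 1982). In infinite volume, the marginal need not even be a Gibbs measure (van Enter et al., 1993). The latent-variable Stein test of Kanagawa et al. (2023) therefore runs a posterior Markov chain for every observation, and its validity depends on the convergence of those chains.

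However, Theorem 3 of Yang et al. shows that every linear operator $\mathcal L$ produces a Stein operator,
$$\mathcal T f=\frac{\mathcal Lp}{p}\,f-\mathcal L^*f. \tag{1}$$
This raises a question that appears not to have been considered: **when is a marginal of a Markov random field still determined by a local Stein operator?**

We answer it for generic weights. The number of coordinates that such an operator must read is determined, up to a quadratic gap, by a parameter defined through vertex-disjoint paths (Theorem 3). The number is bounded on graphs of subexponential growth (Theorem 4) and is linear in $d$ on sparsely observed expanders (Theorem 5).

The construction chooses $\mathcal L$ with $\mathcal Lp=0$, so that the score term in (1) disappears. We take this device from the parent Hamiltonians of tensor networks (Pérez-García et al., 2008). Our second main result makes it quantitative: within the model class, total variation distance is bounded by the sum of the local violations of Stein's identity (Theorem 9). No mixing condition or spectral gap is assumed. The resulting test never samples from the model or from a posterior.

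**Outline.** Section 2 fixes notation. Section 3 constructs the operators and determines when they are local. Sections 4 and 5 develop the discrepancy and the test. Section 6 covers earlier work, Section 7 gives examples, and Section 8 concludes. Deferred proofs are in the Appendix.

## 2. Notation and Preliminaries

Let $G=(U,E)$ be a finite connected graph with at least one edge and maximum degree at most $D$. Spins take values in a set $\mathcal X$ of size $m\ge2$. A set $V\subseteq U$ of $d$ vertices is *visible*, and every vertex is within distance $R$ of $V$. Write $b(r)$ for the largest size of a ball of radius $r$, and put $\beta=b(R)$. Given weights $\psi_e:\mathcal X^2\to(0,\infty)$, the model is
$$p_\psi(x)\ \propto \sum_{\omega\in\mathcal X^U:\ \omega_V=x}\ \prod_{uv\in E}\psi_{uv}(\omega_u,\omega_v).$$
For $m=2$ these are the marginals of Ising models with arbitrary couplings and fields. A statement is *generic* if it holds outside the zero set of a nonzero polynomial in $\psi$, and hence for almost all weights.

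We regard pmfs as vectors. Unmarked norms are Euclidean or operator norms. An operator *acts on* $S\subseteq V$ if it is a matrix indexed by $\mathcal X^S$, tensored with the identity.

**Definition 1 (Stein order).** A *Stein operator* for $p$ is a finite family of linear operators $\mathcal T_j$ with $\mathbb E_p[\mathcal T_jf]=0$ for all $j$ and $f$. It is *complete* if no other pmf satisfies these identities. The *Stein order* $\operatorname{ord}(p)$ is the least $s$ for which there is a complete Stein operator whose members each act on at most $s$ coordinates.

When $V=U$, the difference operator gives $\operatorname{ord}(p)\le D+1$.

**Definition 2 (Regions).** Attach a *leg* to each visible vertex. The *factors* are the edges and the legs, and $F$ is the set of all factors. A *region* is a subset $A\subseteq F$. Let $U(A)$ be the set of vertices it touches, and $V(A)$ the set of vertices whose legs it contains. Its *boundary* is $\partial A=U(A)\cap U(F\setminus A)$. The other vertices of $U(A)$ are *interior*.

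For $x\in\mathcal X^{V(A)}$ and $\tau\in\mathcal X^{\partial A}$, define the matrix
$$M_A(x,\tau)=\sum_{\substack{\omega\in\mathcal X^{U(A)}\\ \omega_{V(A)}=x,\ \omega_{\partial A}=\tau}}\ \prod_{uv\in A\cap E}\psi_{uv}(\omega_u,\omega_v).$$
Its normalized columns are the conditional laws of $x_{V(A)}$ given all spins outside the interior of $A$. Put
$$\mathcal G_A=\operatorname{range}(M_A)\otimes\mathbb R^{\mathcal X^{V\setminus V(A)}}.$$
Then
$$\mathcal G_\emptyset=\mathbb R^{\mathcal X^V},\qquad \mathcal G_F=\operatorname{span}(p),\qquad A\subseteq B\ \Rightarrow\ \mathcal G_B\subseteq\mathcal G_A. \tag{2}$$
The inclusion follows by summing over the interior of $A$ first.

Two factors are adjacent if they share a vertex. We write $F(i,r)$ for the set of factors within distance $r$ of factor $i$.

## 3. Local Stein Operators

### 3.1. Projection Stein Operator

Let $P_A$ be the orthogonal projection onto $\mathcal G_A^\perp$. It acts on $V(A)$ and depends only on the weights in $A$. By (2), for every $\psi$ and $f$,
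$$\mathbb E_p[P_Af]=\langle P_Ap,f\rangle=0. \tag{3}$$
This is (1) with $\mathcal L=-P_A$. The identity may be vacuous, since $P_A$ can be zero. The following notion identifies regions that suffice for completeness.

**Definition 3 (Linked regions).** A region $A$ is *linked* if its edges contain $|\partial A|$ vertex-disjoint paths from $\partial A$ to $V(A)$, with paths of length zero allowed. The *linkage number* $\ell(G,V)$ is the least $\ell$ such that every factor belongs to a linked region with at most $\ell$ factors.

A single leg is linked, as is $F$. Connected components of a linked region are linked. Put $\varphi(A)=|\partial A|-|V(A)|$.

**Lemma 1.**

*(a) A region $A$ is linked if and only if $\varphi(A)\le\varphi(A')$ for all $A'\subseteq A$.*

*(b) Unions of linked regions are linked.*

*(c) Generically, $M_A$ is injective for every linked $A$.*

*(d) For $S\subseteq V$, let $A_S$ minimize $|\partial A|$ subject to $V(A)=S$. Then $A_S$ is linked and $|U(A_S)|\le2\beta|S|$. Generically, the matrix $p^S=[p(x_S,x_{V\setminus S})]$, with rows indexed by $x_S$, has column space $\operatorname{range}(M_{A_S})$.*

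**Lemma 2 (Extension).** *Let $A$ and $N$ be disjoint regions, and let $Q\subseteq A$ contain every factor of $A$ that touches $U(N)$. Suppose $M_Q$ is injective, with pseudoinverse $M_Q^+$. Then there is an operator $\Pi$ acting on $V(Q\cup N)$ such that*
$$\Pi=I\text{ on }\mathcal G_{Q\cup N},\qquad \Pi\,\mathcal G_A\subseteq\mathcal G_{A\cup N},\qquad \|\Pi\|\le\|M_Q\|\,\|M_Q^+\|.$$

**Sweeps.** For each factor $i$, fix a connected linked region $B_i\ni i$ with at most $\ell$ factors. Take a list of distinct factors and process it in order.

When $i$ is reached, let $A$ be the union of the earlier regions $B_j$, and let $N=B_i\setminus A$. For each factor of $A$ touching $U(B_i)$, choose one earlier $B_j$ that contains it. Let $Q_i$ be the union of the chosen regions. It is linked, so Lemma 2 generically supplies an operator $\Pi_i$. This operator fixes $\mathcal G_{W_i}$, where
$$W_i=Q_i\cup B_i\subseteq F(i,2\ell),\qquad |W_i|\le\ell+2(D+1)\ell^2\le3(D+1)\ell^2.$$
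By induction, a list $i_1,\dots,i_t$ satisfies
$$\Pi_{i_t}\cdots\Pi_{i_1}\,\mathbb R^{\mathcal X^V}\subseteq\mathcal G_{B_{i_1}\cup\dots\cup B_{i_t}}. \tag{4}$$
In particular, one sweep through $F$ sends every vector to a multiple of $p$.

### 3.2. Characterization of Locality

**Theorem 3.** *Let $\ell=\ell(G,V)$. For generic $\psi$,*
$$\frac{\ell}{2(D+1)\beta}\ \le\ \operatorname{ord}(p_\psi)\ \le\ 3(D+1)\,\ell^2.$$
*Thus, in a family with fixed $D$ and $R$, the generic Stein order is bounded if and only if the linkage number is bounded.*

*Proof. Upper bound:* Sweep through $F$ and take the family $(P_{W_i})$. If $q$ satisfies its identities, then $q\in\mathcal G_{W_i}$ for all $i$. Hence every $\Pi_i$ fixes $q$, and (4) gives $q=p$.

*Lower bound:* Let $(\mathcal T_j)$ be a Stein operator acting on sets $S_j$ of size at most $s$, where $s\ge1$ and $2(D+1)\beta s<\ell$. By Lemma 1(d), each $A_{S_j}$ is linked and has fewer than $\ell$ factors. Since legs are linked, the definition of $\ell$ gives an edge $e$ that lies in none of these regions.

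The identity $\mathcal T_j^{\mathsf T}p=0$ says that $\mathcal T_j^{\mathsf T}$ kills the columns of $p^{S_j}$. By Lemma 1(d), it kills $\mathcal G_{A_{S_j}}$. This space does not depend on $\psi_e$. So every model obtained by changing $\psi_e$ satisfies all the identities.

It remains to find a change that alters $p$. Take an endpoint $u$ of $e$, a visible vertex $v$, and $a\in\mathcal X$. Multiply $\psi_e$ by $\exp(t\,\mathbb I\{\omega_u=a\})$. The derivative of $\Pr(x_v=a)$ at $t=0$ is the covariance of $\mathbb I\{\omega_u=a\}$ and $\mathbb I\{\omega_v=a\}$. This is a rational function of $\psi$. It is nonzero when the weights are identity matrices along a $u$–$v$ path and constant elsewhere, so it is generically nonzero. The operator is therefore incomplete. □

Comparing surface with volume shows that some large regions have $P_A\ne0$. Completeness needs more, because the linked regions must cover every edge. The next result shows that an uncovered edge forces exponential growth.

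**Theorem 4.** *Suppose that $b(r)<2^t$ for some integer $t\ge1$, where $r=(R+\beta)t$. Then every factor belongs to a linked region whose factors all touch one ball of radius $r$. Hence $\ell(G,V)\le(D+1)b(r)$.*

*In particular, for fixed $D$ and $R$, the generic Stein order is bounded on every family in which $b(r)\le e^{o(r)}$ uniformly.*

*Proof.* Fix a vertex $o$. Let $U_s$ be the ball of radius $s$ about $o$, and let $F_s$ be the set of factors touching $U_s$. Let $\Omega$ be the union of all linked subregions of $F_r$. It is linked by Lemma 1(b).

By Lemma 1(a), every minimizer of $\varphi$ among subsets of $F_r$ is linked, and so lies in $\Omega$. Since $\Omega$ is linked, it is itself a minimizer. Thus $\varphi(A)>\varphi(\Omega)$ for every $A\subseteq F_r$ that is not contained in $\Omega$.

Suppose some factor at $o$ lies outside $\Omega$. Put $Y=U(F\setminus\Omega)$ and $y(s)=|Y\cap U_s|$, so that $y(0)=1$. For $R\le s\le r$, compare $\Omega$ with $\Omega\cup F_s$. The latter has no boundary vertex in $U_s$ and contains every leg there. Its new boundary vertices lie in $Y\cap(U_{s+1}\setminus U_s)$. Therefore
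$$0<y(s+1)-y(s)-|\partial\Omega\cap U_s|-|(V\setminus V(\Omega))\cap U_s|. \tag{5}$$

From any vertex of $Y\cap U_{s-R}$, follow a path of length at most $R$ to $V$. If the path meets $U(\Omega)$, it first does so in $\partial\Omega$. Otherwise it ends in $V\setminus V(\Omega)$. Each vertex found in this way serves at most $\beta$ starting points. So (5) gives
$$y(s+1)\ge y(s)+y(s-R)/\beta.$$
Summing $\beta$ consecutive inequalities yields $y(s+R+\beta)\ge2y(s)$ whenever $s\ge0$ and $s+R+\beta\le r$. Hence $b(r)\ge y(r)\ge2^t$, a contradiction. □

**Theorem 5.** *Suppose every set $I$ of at most $\theta|U|$ vertices has at least $2|I|$ neighbors outside $I$, and visible vertices are at mutual distance at least 3. Then, generically, no nonzero operator acting on at most $\theta d/(2\beta)$ coordinates satisfies Stein's identity for $p_\psi$.*

*Proof.* Let $|S|\le\theta d/(2\beta)$, and let $I$ be the interior of $A_S$. Lemma 1(d) gives $|I|\le\theta|U|$. All outside neighbors of $I$ lie in $\partial A_S$. At most $|I|$ of them are visible, because no vertex has two visible neighbors. So $\partial A_S$ contains at least $|I|\ge|S\setminus\partial A_S|$ hidden vertices, and $|\partial A_S|\ge|S|$. By Lemma 1(c,d), $p^S$ has full row rank. Only the zero matrix kills all its columns. □

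Random 5-regular graphs have this expansion with high probability for a constant $\theta>0$ (Hoory et al., 2006). A maximal set of vertices at mutual distance at least 3 has $R=2$. The Stein order is then $\Theta(d)$.

Most discrete Stein operators in use are built from scores or are Markov generators. Neither kind can deliver Theorem 4.

**Proposition 6.** *Suppose any two visible vertices are joined by a path whose inner vertices are hidden. Generically, each ratio $p(\neg_ix)/p(x)$ depends on every other coordinate, and no nonzero Markov generator acting on a proper subset of $V$ has $p$ as a stationary law.*

**Remark 7 (Genericity is needed).** Take such an expander with $n_0$ vertices and replace each edge by a hidden path of length $n_0$. Hang a new visible leaf from every vertex, using a constant weight. The new graph has $b(r)=O(r^2)$, $R=1$ and $d=\Theta(n_0^2)$.

Products of $n_0$ positive matrices contain a nonempty open set. So we can make the marginal equal to $p_0\otimes\text{uniform}$, where $p_0$ is a generic model on the expander. By the rank statement in the proof of Theorem 5, every identity on at most $cn_0$ coordinates also holds for $q_0\otimes\text{uniform}$, for all $q_0$. These exceptional weights have Stein order $\Omega(\sqrt d)$.

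## 4. Kernelized Stein Discrepancy

From now on, $\ell$ is any upper bound on the linkage number. For each factor $i$, define the *window* $Z_i=F(i,4\ell)$ and put $P_i=P_{Z_i}$. Linked regions enter only the analysis and need not be found.

For a kernel $k$ with Gram matrix $\mathbf K$ and RKHS $\mathcal H$, the reproducing property gives
$$\mathbb D_k(q\,\|\,p)^2:=\Big(\sup_{\sum_i\|f_i\|_{\mathcal H}^2\le1}\ \mathbb E_q\sum_iP_if_i\Big)^2=\mathbb E_{x,x'\sim q}\sum_i(P_i\mathbf KP_i)(x,x').$$

**Lemma 8.** *Let $k$ be strictly positive definite. For generic $\psi$ and every pmf $q$, we have $\mathbb D_k(q\,\|\,p)=0$ if and only if $q=p$.*

*Proof.* The squared discrepancy is $\sum_i(P_iq)^{\mathsf T}\mathbf K(P_iq)$. It vanishes for $q=p$ by (3). If it vanishes, then $q\in\mathcal G_{Z_i}\subseteq\mathcal G_{W_i}$ for all $i$, and (4) gives $q=p$. □

For finite-sample bounds, we instead use the $\delta$-kernel on each window. Let $q_i$ be the marginal of $q$ on $V(Z_i)$, and view $P_i$ as a matrix on these coordinates. Define
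$$\eta_i=\|P_iq_i\|,\qquad \kappa_p(x,x')=\sum_iP_i\big(x_{V(Z_i)},x'_{V(Z_i)}\big),$$
$$\mathbb D(q\,\|\,p)^2=\sum_i\eta_i^2=\mathbb E_{x,x'\sim q}[\kappa_p(x,x')].$$

**Definition 4 (Local conditioning).** Let $r(A)$ be the largest rank of $M_A$ over all weights. Let $\gamma(\psi)$ be the minimum of 1 and the $r(A)$-th largest singular values of the matrices $M_A$, over all regions $A$ contained in a window.

This quantity is generically positive. It involves only matrices of bounded size, so it is not a condition on long-range correlations.

Below, all weights lie in $[1/\Lambda,\Lambda]$, where $\Lambda$ is arbitrary. We write $C$ for constants depending only on $(D,R,m,\ell,\Lambda)$, and $\Gamma$ for quantities of the form $(C/\gamma(\psi))^C$. Both may change from line to line.

**Theorem 9 (Stability).** *Let $p=p_\psi$ with $\gamma(\psi)>0$. For every $q=p_{\psi'}$, generic or not,*
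$$\operatorname{TV}(p,q)\le\Gamma\sum_i\eta_i\le\Gamma\sqrt d\ \mathbb D(q\,\|\,p).$$

The proof applies a sweep to $q$. Although the operators $\Pi_i$ have entries of both signs, they can be arranged in a bounded number of parallel rounds. This keeps their errors from being amplified across the graph.

## 5. Goodness-of-Fit Testing

Given i.i.d. observations $x^1,\dots,x^n\sim q$ with $n\ge2$, estimate $\mathbb D(q\,\|\,p)^2$ by
$$\widehat{\mathbb S}=\frac1{n(n-1)}\sum_{a\ne b}\kappa_p(x^a,x^b).$$

> **Algorithm 1.** Testing a field with hidden spins
>
> **Input:** $G$, $V$, $\psi$, a bound $\ell$, the observations, and a level $\alpha$.
> 1. For each window, compute $M_{Z_i}$ and $P_i$.
> 2. Form the histogram of the observations in each window, and compute $\widehat{\mathbb S}$ from the histograms.
> 3. Reject $H_0:q=p$ if $\widehat{\mathbb S}>C_0\sqrt{d/\alpha}\,/\,n$.

**Theorem 10.** *For a suitable $C_0=C_0(D,R,m,\ell)$, Algorithm 1 uses at most $Cnd$ arithmetic operations and has level $\alpha$ for every $\psi$. If $\gamma(\psi)>0$ and*
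$$n\ge\Gamma\,\frac{d^{3/2}}{\alpha\,\varepsilon^2},$$
*then it rejects with probability at least $1-\alpha$ under every $q=p_{\psi'}$ with $\operatorname{TV}(p,q)\ge\varepsilon$.*

A small random perturbation of any null model makes this bound polynomial.

**Lemma 11.** *If the entries of $\psi$ are independent, with densities at most $1/s$ on $[1/\Lambda,\Lambda]$, then $\gamma(\psi)\ge(s\delta/(Cd))^C$ with probability at least $1-\delta$.*

**Kernel choice.** The window kernel is designed for alternatives on the same graph. To separate $p$ from all pmfs, one can use Lemma 8 with the exponentiated Hamming kernel of Yang et al. That kernel is a product of strictly positive definite one-coordinate kernels, so its Stein kernel also costs $O(d)$ per pair.

## 6. Related Work and Discussion

**Stein operators.** Beyond the difference operator, Hodgkinson et al. (2020) and Shi et al. (2022) study discrete operators derived from Markov chains. Kanagawa et al. (2023) handle latent variables by writing the score as a posterior expectation. Their test covers a much wider range of models, but it compares two models and needs the MCMC bias to vanish asymptotically. Proposition 6 shows that scores and generators remain nonlocal where (3) is exact and local.

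**Tensor networks.** The sum $\sum_iP_i$ is a parent Hamiltonian for the vector $p$ (Fannes et al., 1992; Pérez-García et al., 2008). Pérez-García et al. prove uniqueness of the ground state given a tiling by injective regions, and Lemma 2 is a constructive variant of their intersection property. They suggest from dimension counts and numerics that injectivity is generic. Jia & Capel (2024) prove this for translation-invariant tensors on grids with a physical index at every site. Lemma 1(b) parallels the union lemma of Molnár et al. (2018). Lower bounds on rank from disjoint paths appear in Cui et al. (2016), and the matrices $p^S$ are the flattenings of phylogenetics (Allman & Rhodes, 2008).

Our setting differs in that most sites may have no physical index, the tensors come from pairwise weights, and the graph is arbitrary. The contributions beyond this literature are the two-sided criterion of Theorem 3, the covering argument of Theorem 4, and the stability bound of Theorem 9.

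**Inference with hidden spins.** Identity testing has been studied for fully observed Ising models (Daskalakis et al., 2018) and for latent trees (Choo et al., 2022). It is hard for restricted Boltzmann machines with large interactions (Blanca et al., 2020). Learning results cover isolated hidden vertices (Bresler et al., 2008), ferromagnets with small Markov blankets (Bresler et al., 2018), and independently corrupted observations (Goel et al., 2019). Theorem 10 allows the hidden spins to form a connected lattice with strong interactions of either sign.

**Limitations.** The constants are at least exponential in the window size, and we report no experiments. We do not claim that the exponent $3/2$ is optimal. Our generic statements also do not decide the sparsely observed model in which all couplings are exactly equal.

## 7. Applications

**Ising model observed on a sublattice.** Let $h\ge2$, take a square torus whose side is a multiple of $h$ and at least $3h^2$, and observe $(h\mathbb Z)^2$. Proposition 6 applies, so the score generically involves every coordinate. Theorem 4 applies with $R=h$, $\beta=O(h^2)$ and $t=O(\log h)$. Sweeping with its regions gives a generically complete Stein operator whose components have diameter $O(h^2\log h)$.

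This is optimal up to the logarithm. Let $S$ consist of the visible rows at heights $h,2h,\dots,(h-1)h$. Join $(a,jh)\in S$ to $(a,(1-j)h)\notin S$ by moving $j$ steps right, then down, then $j$ steps left. These paths are disjoint, so $p^S$ generically has full row rank by the path argument in Lemma 1. Every visible set of diameter below $h(h-1)$ lies in a translate of $S$, and therefore supports no nonzero Stein identity. Local identities thus first appear at roughly the *square* of the observation spacing.

**Noisy fields.** Suppose each hidden spin has its own visible leaf, attached by an invertible weight matrix. Form $B_i$ by adding to factor $i$ the leaf edges and legs at the sites it involves. For any union $Q$ of these regions, $M_Q$ is a tensor product of invertible matrices times a matrix whose columns have disjoint nonempty supports. It is therefore injective. The Stein order is bounded for *every* such model on every bounded-degree graph. This case is ordinary deconvolution, as in Goel et al. (2019).

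**Deep Boltzmann machines.** Stack a fixed number of grid layers with bounded-range connections, forming a connected graph in which every unit is within bounded distance of the visible layer. The graph has polynomial growth, so Theorems 4 and 10 apply. Conditional independence of the hidden units is not needed.

## 8. Conclusion

Hiding spins destroys the locality of the score, but it need not destroy the locality of Stein's method. For generic weights, a disjoint-paths condition decides whether a complete local operator exists, and subexponential growth guarantees the condition. The same operators give goodness-of-fit tests with finite-sample guarantees at any temperature. It remains open to close the quadratic gap in Theorem 3 and to describe the exceptional weights.

## Appendix

***Proof of Lemma 1.*** (a) Suppose $A$ is linked and $A'\subseteq A$. A linking path that ends at a leg of $A'$ must meet $\partial A'$, since its first vertex touches a factor outside $A$. At most $|V(A)|-|V(A')|$ paths end elsewhere. Hence $\varphi(A)\le\varphi(A')$.

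Conversely, let a vertex set $Z$ separate $\partial A$ from $V(A)$ in the graph $(U(A),A\cap E)$. Let $A'$ consist of the legs of $A$ and all factors of $A$ touching a vertex that is reachable from $V(A)$ while avoiding $Z$. A vertex of $U(A')\setminus Z$ is reachable. It is therefore interior to $A$, and all its factors lie in $A'$. Thus $\partial A'\subseteq Z$ and $V(A')=V(A)$. The assumed inequality gives $|Z|\ge|\partial A|$, and Menger's theorem supplies the paths.

(b) The function $|\partial A|$ is a hypergraph cut function, so $\varphi$ is submodular. If $A$ is linked, then every region $A'$ satisfies
$$\varphi(A'\cup A)\le\varphi(A')+\varphi(A)-\varphi(A'\cap A)\le\varphi(A').$$
For linked $A,B$ and $A'\subseteq A\cup B$, two applications give $\varphi(A\cup B)\le\varphi(A')$.

(c) Put identity matrices on the edges of the linking paths and all-ones matrices elsewhere. Sum the rows of $M_A$ over all visible coordinates except the path endpoints. The result is a positive multiple of an identity matrix of size $m^{|\partial A|}$. So $\det(M_A^{\mathsf T}M_A)$ is a nonzero polynomial in $\psi$.

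(d) Adding the missing legs of $S$ to a region $A'\subseteq A_S$ increases its boundary by at most $|S|-|V(A')|$. Minimality of $A_S$ gives $\varphi(A_S)\le\varphi(A')$, so $A_S$ is linked. In particular, $|\partial A_S|\le|S|$.

A shortest path from a vertex of $U(A_S)$ to $V$ either meets $\partial A_S$ or stays in the interior and ends in $S$. Hence $U(A_S)$ lies within distance $R$ of $S\cup\partial A_S$, and has at most $2\beta|S|$ vertices.

Now let $Z$ separate $S$ from $V\setminus S$ in $G$. Take the legs of $S$ together with all factors touching a vertex reachable from $S$ while avoiding $Z$. As in (a), this region has leg set $S$ and boundary inside $Z$. So $|Z|\ge|\partial A_S|$, and there are $|\partial A_S|$ disjoint paths from $S$ to $V\setminus S$. The weights used in (c) show that $p^S$ generically has rank at least $m^{|\partial A_S|}$. By (2), its columns lie in $\operatorname{range}(M_{A_S})$, whose dimension is at most this number. □

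***Proof of Lemma 2.*** Split $\partial N$ into three sets:

- $I$, the vertices of $\partial N\cap\partial Q$ touched only by factors of $Q\cup N$;
- $J$, the other vertices of $\partial N\cap\partial Q$;
- $J'=\partial N\setminus\partial Q$.

No factor of $A\setminus Q$ touches $U(N)$. Consequently,
$$\partial(Q\cup N)=(\partial Q\setminus I)\cup J',\qquad \partial(A\cup N)=(\partial A\setminus I)\cup J'.$$

Define an orthogonal projection $O$ on functions of $(\sigma_{\partial Q},x_{V(N)})$ as follows. For each fixed $\sigma_{\partial Q\setminus I}$, project onto the span of the functions
$$(\sigma_I,x_{V(N)})\longmapsto M_N(x_{V(N)};\sigma_I,\sigma_J,\sigma_{J'}),\qquad\sigma_{J'}\in\mathcal X^{J'}.$$
Set $\Pi=M_Q\,O\,M_Q^+$. The norm bound is immediate. If $g\in\mathcal G_{Q\cup N}$, then $M_Q^+g$ already lies in the range of $O$, so $\Pi g=g$.

If $g\in\mathcal G_A$, injectivity of $M_Q$ gives
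$$(M_Q^+g)(\sigma,\cdot)=\sum_\rho M_{A\setminus Q}(x_{V(A\setminus Q)};\sigma,\rho)\,c(\sigma,\rho;x_{V\setminus V(A)}).$$
Here $\rho$ ranges over spins on $\partial(A\setminus Q)\setminus\partial Q$, and $c$ depends on $(\sigma,\rho)$ only through $\partial A$. The first factor involves neither $\sigma_I$ nor $x_{V(N)}$, so $O$ acts only on $c$. Since $J\subseteq\partial A$, it replaces $c$ by $\sum_{\sigma_{J'}}M_Nc'$, where $c'$ depends only on the spins in $(\partial A\setminus I)\cup J'$ and on $x_{V\setminus V(A\cup N)}$. Applying $M_Q$ gives an element of $\mathcal G_{A\cup N}$. □

***Proof of Proposition 6.*** Let $S\subsetneq V$, let $a,a'\in\mathcal X^S$ differ at $v$, and choose $u\in V\setminus S$. Put the weight $1+\mathbb I\{\text{spins agree}\}$ on each edge of a hidden $v$–$u$ path, and constant weights elsewhere. Then $p(x)\propto1+c\,\mathbb I\{x_v=x_u\}$ with $c>0$, and the ratio $p(a,z)/p(a',z)$ varies with $z$. It therefore does so generically. Taking $S=V\setminus\{u\}$ and $a'=\neg_ia$ proves the first claim.

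Suppose a generator acting on $S$ preserves $p$ and has a positive rate from $a$ to $a'$. Each $p(\cdot,z)$ is a strictly positive stationary vector, so there are no transient states. Hence $a$ and $a'$ lie in one closed communicating class. Stationary vectors are proportional on such a class, so the ratio is constant in $z$, a contradiction. □

***Proof of Theorem 9.*** Primes denote objects built from $\psi'$.

*Step 1: cores and collars.* Let $Y_i$ be the union of the regions $B_j$ over all factors $j$ at distance exactly $3\ell$ from $i$. Put $H_i=F(i,3\ell-1)\setminus Y_i$. Then $Y_i$ is linked, and
$$F(i,2\ell)\subseteq H_i,\qquad H_i\cup Y_i\subseteq Z_i.$$
Every factor outside $H_i$ that is adjacent to $H_i$ belongs to $Y_i$. Dropping the index, $\partial Y$ is therefore the disjoint union of $\partial H$ and $\partial(H\cup Y)$, and
$$M_{H\cup Y}(x,\rho)=\sum_\tau M_H(x_{V(H)},\tau)\,M_Y(x_{V(Y)};\tau,\rho). \tag{6}$$

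*Step 2: from one marginal to all boundary conditions.* We claim that
$$\operatorname{dist}(g,\mathcal G_{H_i})\le\Gamma\eta_i\|g\|\qquad\text{for all }g\in\mathcal G'_{H_i}. \tag{7}$$
We may assume $\eta_i<1/\Gamma$, since otherwise the claim is trivial.

Let $\bar q$ be the marginal of $q$ on $V(H\cup Y)$. By (2), there is a vector $c$ with $\|\bar q-M_{H\cup Y}c\|\le C\eta_i$. As $\bar q$ has mass one, some $\rho$ satisfies $|c(\rho)|\ge1/C$.

Apply $M_Y^+$ to the $V(Y)$ coordinates of $\bar q$, fix this $\rho$, and divide by $c(\rho)$. By (6), the resulting matrix is within $\Gamma\eta_i$ of $M_H$. Its columns are linear combinations of the vectors $\bar q(\cdot,x_{V(Y)})$, so they lie in $\operatorname{range}(M'_H)$.

Every unit vector in $\operatorname{range}(M_H)$ has a preimage of norm at most $1/\gamma$. It is therefore within $\Gamma\eta_i<1$ of $\operatorname{range}(M'_H)$, which forces $\operatorname{rank}M'_H\ge\operatorname{rank}M_H$. Since $\gamma>0$, the rank of $M_H$ is the largest possible, so the ranks agree. For subspaces of equal dimension, the largest principal angle is the same in both directions. This proves (7).

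In any sweep, $\Pi_i$ acts on $V(H_i)$, fixes $\mathcal G_{H_i}$, and has norm at most $\Gamma$. Writing $\Delta_i=\Pi_i-I$, we obtain
$$\|\Delta_ig\|\le\Gamma\eta_i\|g\|\qquad\text{for all }g\in\mathcal G'_{H_i}. \tag{8}$$

*Step 3: a sweep of bounded depth.* Say that two factors *overlap* if their distance is at most $6\ell$. Cores of non-overlapping factors share no vertex. Color $F$ with at most $C$ colors so that distinct overlapping factors have different colors, and sweep one color at a time. By (4), the sweep sends $q$ to $\lambda p$ for some real $\lambda$. Expanding the product gives
$$\lambda p-q=\sum_{\emptyset\ne S\subseteq F}\Delta_Sq,$$
where $\Delta_S$ is the ordered product of the $\Delta_i$ with $i\in S$.

Call $i\in S$ a *root* if no earlier member of $S$ overlaps it, and let $J$ be the set of roots. Roots do not overlap one another. Each root operator commutes with all earlier operators in $\Delta_S$, so the roots can be applied first. Write
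$$q(x)=\sum_{(\tau_i)}\ \prod_{i\in J}M'_{H_i}(x_{V(H_i)},\tau_i)\ c\big((\tau_i),x_{\rm rest}\big),\qquad c\ge0.$$
By (8), each entry of $\Delta_iM'_{H_i}(\cdot,\tau_i)$ has absolute value at most $\Gamma\eta_i\sum_zM'_{H_i}(z,\tau_i)$. Hence $|\Delta_Jq(x)|$ is at most $\prod_{i\in J}(\Gamma\eta_i)$ times the marginal probability $q(x_{\rm rest})$.

Changing one coordinate changes $q$ by a factor of at most $\Lambda^{2D}$. Thus $q(x_{\rm rest})\le C^{|J|}q(x)$. For the same reason, a pointwise bound $|g|\le aq$ implies $|\Delta_jg|\le\Gamma aq$. Altogether,
$$|\Delta_Sq|\le\Gamma^{|S|}\Big(\prod_{i\in J}\eta_i\Big)\,q\qquad\text{pointwise}.$$

Every member of $S$ leads to a root through a chain of overlaps with strictly decreasing colors. It thus lies within distance $C$ of a root. A given root set $J$ therefore arises from at most $2^{C|J|}$ sets $S$, each of size at most $C|J|$. Summing over $J$ gives
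$$|\lambda p-q|\le uq,\qquad u=\prod_i(1+\Gamma\eta_i)-1.$$
Summing over $x$ shows that $|\lambda-1|\le u$, and then $\operatorname{TV}(p,q)\le u$. If $\Gamma\sum_i\eta_i\le1$, then $u\le2\Gamma\sum_i\eta_i$. Otherwise the first inequality of the theorem is trivial. The second follows from Cauchy–Schwarz and $|F|\le(D+1)\beta d$. □

***Proof of Theorem 10.*** There are at most $Cd$ windows, each of bounded size, which gives the running time.

Let $\Phi_i(x)$ be the column of $P_i$ indexed by $x_{V(Z_i)}$, and put $\Phi=(\Phi_i)_i$. Then $\kappa_p(x,x')=\langle\Phi(x),\Phi(x')\rangle$ and $\|\mathbb E_q\Phi\|=\mathbb D$, where $\mathbb D=\mathbb D(q\,\|\,p)$. We first bound $\Sigma=\operatorname{Cov}_q\Phi$.

Put $Z_i^+=F(i,7\ell)$. In the joint model with weights $\psi'$, let $\mu_i$ be the conditional mean of $\Phi_i$ given all spins outside the interior of $Z_i^+$. The vector $\Phi_i-\mu_i$ has norm at most 2, depends only on spins in $U(Z_i^+)$, and has conditional mean zero. Two such vectors are uncorrelated if their regions share no vertex. So the covariance of $(\Phi_i-\mu_i)_i$ has bounded operator norm and Frobenius norm $O(\sqrt d)$, with constants depending only on $(D,R,m,\ell)$.

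Under $H_0$ we may take $\psi'=\psi$, and then $\mu_i=0$ by (2). In general, let $g$ be the conditional law of $x_{V(Z_i^+)}$. It is a normalized column of $M'_{Z_i^+}$, and $H_j\subseteq Z_i^+$ for every $j\in Z_i$. So (8) applies to $g$ for each such $j$.

A sweep through $Z_i=\{j_1,\dots,j_t\}$ maps $g$ into the kernel of $P_i$, by (4). Moreover,
$$\Pi_{j_t}\cdots\Pi_{j_1}g-g=\sum_s\Pi_{j_t}\cdots\Pi_{j_{s+1}}\Delta_{j_s}g.$$
As $t\le C$, it follows that $\|\mu_i\|\le\Gamma\sum_{j\in Z_i}\eta_j$. Hence $\sum_i\|\mu_i\|^2\le\Gamma\mathbb D^2$. Using $\operatorname{Cov}(X+Y)\preceq2\operatorname{Cov}X+2\operatorname{Cov}Y$, we get
$$\|\Sigma\|_{\rm F}\le C\sqrt d+\Gamma\,\mathbb D^2,$$
and the second term is absent under $H_0$.

Put $w=\|\Sigma\|_{\rm F}/n$. The statistic has mean $\mathbb D^2$ and variance
$$\frac4n(\mathbb E_q\Phi)^{\mathsf T}\Sigma\,(\mathbb E_q\Phi)+\frac{2\|\Sigma\|_{\rm F}^2}{n(n-1)}\le4\mathbb D^2w+4w^2.$$
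Under $H_0$ this is at most $C_0^2d/n^2$, and Chebyshev's inequality gives level $\alpha$.

Under the alternative, Theorem 9 gives $\mathbb D^2\ge\varepsilon^2/(\Gamma d)$. The assumed sample size makes the threshold at most $\mathbb D^2/2$ and gives $w\le\alpha\mathbb D^2/32$. By Chebyshev's inequality, the probability of not rejecting is at most $16w/\mathbb D^2+16w^2/\mathbb D^4\le\alpha$. □

***Proof of Lemma 11.*** Definition 4 involves at most $Cd$ regions. For each region $A$, choose an $r(A)\times r(A)$ minor $f$ of $M_A$ that is not identically zero. It is an integer polynomial of degree at most $C$ in at most $C$ variables.

For $0<t<1$, we claim that $\Pr(|f|\le t)\le Ct^{1/C}/s$. Induct on the number of variables, the case of a nonzero integer constant being clear. Regard $f$ as a polynomial of degree $k\ge1$ in one variable. If $|f|\le t$, then either its leading coefficient has absolute value at most $\sqrt t$, or that variable is within $t^{1/(2k)}$ of one of the $k$ roots. The induction hypothesis bounds the first event, and the density assumption bounds the second.

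The $r(A)$-th singular value of $M_A$ is at least $|f|/\|M_A\|^{r(A)-1}\ge|f|/C$. A union bound over the regions completes the proof. □
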